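# Polyak-Ruppert Averaging without Strong Convexity: Sharp Bounds for Linear Prediction with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach and Moulines bounded the error of averaged stochastic gradient descent by the Cramér-Rao term plus a remainder. Their bound needs strong convexity, which excludes unregularized kernel methods in infinite dimension. We remove this assumption for linear prediction in a Hilbert space. We assume i.i.d. data, bounded features, a conditional moment bound on the noise, and a convex loss whose Hessian is bounded, Lipschitz, and bounded below near the optimal predictions. For a small constant step $\gamma\leqslant n^{-1/3}$, the root excess risk equals an explicit bias-variance expression up to $O(\gamma+n^{-1/2})$, uniformly in the dimension and in the spectrum of the features. We then consider kernel logistic regression with labels in $[0,1]$, source exponent $r\in[1/2,1]$ and capacity exponent $b>1$. The best worst-case excess risk of the averaged iterate, over all nonincreasing deterministic steps bounded by one, has order exactly $n^{-\min\{2rb/(2rb+1),\,2r/(1+r)\}}$. Averaging thus attains the minimax lower bound if and only if $r\geqslant 1-1/b$.

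## 1 Introduction

Averaging the iterates of stochastic gradient descent (SGD) yields an asymptotically efficient estimator [2, 3]. Theorem 3 of Bach and Moulines [1] is the finite-sample form of this fact. For a $\mu$-strongly convex objective $f$ and steps proportional to $k^{-2/3}$, it gives

$$\big(\mathbb E\|\bar\theta_n-\theta^*\|^2\big)^{1/2}\leqslant \big(\operatorname{tr}H^{-1}\Sigma H^{-1}/n\big)^{1/2}+O(n^{-2/3}),\tag{1}$$

where $H=f''(\theta^*)$ and $\Sigma$ is the covariance of the gradient at $\theta^*$. Later work has refined the remainder or changed the algorithm [4, 5, 6, 7], always with an invertible Hessian.

For unregularized kernel methods, $H$ is compact and $\mu=0$. The analysis of [1] then gives an excess risk of order $n^{-1/2}$ at best, with no sharp leading term. Much more is known for least squares, where the recursion is linear [9, 10]. For losses such as the logistic loss, Bach [11] improves $n^{-1/2}$ to $1/(\mu n)$ with $\mu$ the local curvature, which brings nothing when $\mu=0$.

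This paper extends the sharp analysis to $\mu=0$ without modifying the recursion. Under the assumptions of Section 2, our contributions are the following:

- For a constant step $\gamma\leqslant\min\{\gamma_0,n^{-1/3}\}$, with $\gamma_0$ a numerical constant, SGD equals noiseless gradient descent plus a linear noise process, up to $O(\gamma+n^{-1/2})$. This gives a two-sided bound on the risk with leading constant one. When $\mu>0$, it gives back Eq. (1) after a burn-in (Section 3).
- Under source and capacity conditions, we derive rates faster than $n^{-1/2}$ (Section 4.1).
- For the logistic loss with labels in $[0,1]$, no nonincreasing deterministic steps bounded by one improve these rates. This exhibits a threshold below which averaging is suboptimal, which is absent for least squares (Section 4.2).

Our upper bounds are more restrictive than those of [1] in three respects: the data are i.i.d., the noise has more moments, and the step depends on the horizon. Complete proofs are in the appendices.

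**Notation.** $\mathcal H$ is a separable Hilbert space, and $|\cdot|$ denotes Euclidean norms. For a nonnegative operator $A$, we write $\|v\|_A^2=\langle v,Av\rangle$. Traces involving $H^{-1}$ are taken over the positive eigenvalues of $H$ and may be infinite.

## 2 Problem set-up

We observe i.i.d. pairs $(X_k,y_k)$, where $X_k:\mathcal H\to\mathbb R^J$ is linear. Let $f_k(\theta)=\ell(y_k,X_k\theta)$ and $f=\mathbb Ef_k$. From a deterministic $\theta_0$, we run

$$\theta_k=\theta_{k-1}-\gamma f_k'(\theta_{k-1}),\qquad \bar\theta=\frac1N\sum_{k=m}^{n-1}\theta_k,\qquad N=n-m.\tag{2}$$

The choice $m=0$ is the average studied in [1]. A bar always denotes the average over $m\leqslant k<n$, and derivatives of $\ell$ refer to its second argument.

**(H1)** Almost surely, $X$ has Hilbert-Schmidt norm at most one, $\ell(y,\cdot)$ is twice differentiable, $0\preccurlyeq\ell''\preccurlyeq I$, and $\ell''$ is $M$-Lipschitz.

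**(H2)** The function $f$ is finite and has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\leqslant\rho$. Moreover, $\mathbb E(|\ell'(y,X\theta^*)|^{20}\mid X)\leqslant\sigma^{20}$ almost surely.

**(H3)** For some $c\in(0,1]$, almost surely, $\mathbb E(\ell''(y,X\theta^*+t)\mid X)\succcurlyeq cI$ for all $|t|\leqslant\rho+2$.

The bounds equal to one in (H1) are normalizations. Assumption (H3) concerns the loss near the optimal predictions, and places no condition on the spectrum of the features. The setting includes:

- **Kernel logistic regression.** Here $X\theta=\langle x,\theta\rangle$ with $\|x\|\leqslant1$, and $\ell(y,t)=\log(1+e^t)-yt$ with $y\in[0,1]$. We may take $M=\sigma=1$ and $c=S'(\|\theta^*\|+\rho+2)$, where $S(t)=1/(1+e^{-t})$.
- **Kernel least squares**, with $M=0$ and $c=1$.
- **General strongly convex problems.** Take i.i.d. functions $f_k$ on $\mathbb R^d$ that satisfy the assumptions of [1, Theorem 3] and have 20 noise moments. After rescaling the loss, they fit with $X=I/\sqrt d$.

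We set $T=\mathbb EX^*X$, $H=f''(\theta^*)$, $\xi_k=f_k'(\theta^*)$ and $\Sigma=\mathbb E\,\xi_k\otimes\xi_k$. Then $cT\preccurlyeq H\preccurlyeq T\preccurlyeq I$. Let $\mu\geqslant0$ be the bottom of the spectrum of $H$.

## 3 Averaging without strong convexity

Let $P=I-\gamma H$. We compare Eq. (2) with two simpler recursions:

$$u_k=u_{k-1}-\gamma f'(u_{k-1}),\quad u_0=\theta_0;\qquad\qquad \zeta_k=P\zeta_{k-1}-\gamma\xi_k,\quad\zeta_0=0.$$

The first is deterministic and the second is linear. They define a bias and a variance:

$$B=f(\bar u)-f(\theta^*),\qquad V=\mathbb E\|\bar\zeta\|_H^2=\frac1{N^2}\sum_{j=1}^{n-1}\operatorname{tr}(\Sigma HW_j^2),\qquad W_j=\gamma\sum_{k=\max\{j,m\}}^{n-1}P^{k-j}.$$

**Theorem 1 (Averaging, no strong convexity)** *Assume (H1, H2, H3). There is a numerical constant $\gamma_0\in(0,1/2]$ such that the following holds. Let $n\geqslant2$, $0\leqslant m\leqslant n/2$ and $0<\gamma\leqslant\min\{\gamma_0,n^{-1/3}\}$, and set*

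$$\Delta=\gamma+\frac1{\sqrt n\,(1+\gamma\mu m)}.$$

*Then*

$$\Big(\frac1N\sum_{k=m}^{n-1}\mathbb E\|\theta_k-u_k-\zeta_k\|_T^2\Big)^{1/2}\leqslant K\Delta,\tag{3}$$

$$\Big|\big(\mathbb Ef(\bar\theta)-f(\theta^*)\big)^{1/2}-\big(B+V/2\big)^{1/2}\Big|\leqslant K\Delta,\tag{4}$$

*where $K$ depends only on $(1/c,M,\sigma,\rho)$, and polynomially so. Moreover,*

$$V\leqslant\frac1N\operatorname{tr}\big[\Sigma H^{-1}\min\{I,\gamma nH\}^2\big].\tag{5}$$

**Sketch of proof.** The process $\zeta_k$ need not be small in $\mathcal H$, but each prediction $X\zeta_k$ has size $\sqrt\gamma$. Hence $u_k+\zeta_k$ solves the SGD recursion up to a defect that is of second order in the predictions. The Lyapunov functions $(1+\|\theta_k-u_k-\zeta_k\|^2)^{q/2}$ turn this into Eq. (3). They use only the curvature of the loss, and no contraction in $\mathcal H$.

**Leading term.** Eq. (5) is the Cramér-Rao term for the excess risk, with the eigenvalues below $1/(\gamma n)$ damped. It is always finite. The next result covers both the regime of [1] and a regime where the Cramér-Rao term is infinite.

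**Corollary 1 (Leading constant one)** *Fix a problem satisfying (H1, H2, H3), and let $n\to\infty$.*

*(a) If $\mu>0$, $\gamma=\gamma_0n^{-2/3}$ and $m=\lceil n^{5/6}\rceil$, then $\bar\theta$ satisfies Eq. (1).*

*(b) If $\operatorname{tr}\Sigma H^{-1}=\infty$, $m=0$ and $\gamma=\gamma_0n^{-\alpha}$ with $\alpha\in[1/2,1)$, then*

$$\mathbb Ef(\bar\theta)-f(\theta^*)=(1+o(1))(B+V/2).$$

Part (b) applies to well-specified binary logistic regression with features of infinite rank, since then $\Sigma=H$.

**Dependence on $c$.** For the logistic loss, $1/c$ is exponential in $\|\theta^*\|+\rho$. Fast rates for proper logistic regression cannot avoid an exponential dependence on the norm in general [17].

**Related work.** Comparing SGD with a linear recursion goes back to [2], and the same process $\zeta_k$ is central in the least-squares analyses [9, 10]. Moment bounds on the iterates are used in place of global strong convexity in [4, 11]. Here we compare the whole trajectory with $u_k+\zeta_k$ in prediction norm, which avoids any use of $H^{-1}$ in the remainder. We know of no earlier bound like Eq. (4) for non-quadratic losses with $\mu=0$.

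## 4 Rates under source and capacity conditions

We use the standard conditions of kernel learning [18, 10, 12].

**(H4)** For some $r\in[1/2,1]$, $\theta_0-\theta^*=H^{r-1/2}w$ with $\|w\|\leqslant\rho$. For some $b>1$ and $A>0$, the eigenvalues of $T$ satisfy $\lambda_i\leqslant Ai^{-b}$.

For $r=1/2$, the first condition adds nothing to (H2). Define

$$\beta(r,b)=\min\Big\{\frac{2rb}{2rb+1},\ \frac{2r}{1+r}\Big\}.$$

The first entry is the minimum exactly when $r\geqslant1-1/b$.

### 4.1 Upper bound

**Theorem 2 (Averaging, fast rates)** *Assume (H1, H2, H3, H4), and take $n,m,\gamma$ as in Theorem 1. Then*

$$\mathbb Ef(\bar\theta)-f(\theta^*)\leqslant K'\Big(\frac1{(\gamma n)^{2r}}+\frac{(\gamma n)^{1/b}}n+\gamma^2\Big),\tag{6}$$

*where $K'$ depends only on $(c,M,\sigma,\rho,r,b,A)$. For $\gamma=\gamma_0n^{-\alpha}$ with $\alpha=\max\{1-\frac b{2rb+1},\frac r{1+r}\}$, the right-hand side is $O(n^{-\beta(r,b)})$.*

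**Sketch of proof.** By Theorem 1, it remains to bound $B$. The difficulty is that $\theta_0$ may lie far outside the region where $f$ is nearly quadratic. We show that gradient descent enters that region after a bounded time $\gamma k$, and then follows the rate of the linear problem. For $r>1/2$, this argument does not give a polynomial constant.

**Related work.** The exponent $2rb/(2rb+1)$ is known for averaged SGD with the square loss [10]. For generalized self-concordant losses it is attained, with high probability, by regularized empirical risk minimization [12]. For $r=1/2$, batch gradient descent with early stopping is analyzed in [13]. Single-pass results for non-quadratic losses are also available for modified recursions: online Newton steps [9], kernels truncated on spheres [14], and acceleration [8]. Theorem 2 concerns plain SGD.

### 4.2 Lower bounds

Let $\mathcal P_{r,b}$ be the class of logistic regression problems on $\ell^2$, each with its starting point, that have labels in $[0,1]$, $\|x\|\leqslant1$, $\|\theta^*\|\leqslant1$, and satisfy (H4) with $\rho=A=1$. Assumptions (H1, H2, H3) hold uniformly on this class.

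**Theorem 3 (Limits of averaging)** *Let $r\in[1/2,1]$ and $b>1$. There is $\kappa>0$ such that for all $n\geqslant2$:*

*(a) Every estimator based on $n$ observations has expected excess risk at least $\kappa n^{-2rb/(2rb+1)}$ on some problem in $\mathcal P_{r,b}$.*

*(b) For any deterministic steps $1\geqslant\gamma_1\geqslant\dots\geqslant\gamma_{n-1}>0$, the average $\frac1n\sum_{k<n}\theta_k$ of the SGD iterates has expected excess risk at least $\kappa n^{-2r/(1+r)}$ on some one-dimensional problem in $\mathcal P_{r,b}$.*

*Together with Theorem 2, the best worst-case risk of this average over all such steps has order $n^{-\beta(r,b)}$.*

**Sketch of proof.** Part (a) is the usual hypercube argument, as in [18] for least squares. For part (b), let $\Gamma=\sum_k\gamma_k$. If $\Gamma$ is small, a direction of curvature $1/\Gamma$ is not learned. If $\Gamma$ is large, the third derivative of the loss shifts the mean of the average by an amount of order $\Gamma/n$.

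**The cost of non-linearity.** The shift in part (b) is a known effect in strongly convex problems [15], and it underlies the lower bounds on Gaussian approximation in [16]. There it can be made negligible by taking small steps. When $\mu=0$, small steps increase the bias, and the shift can determine the rate itself. The same example shows that the term $\gamma$ in Theorem 1 cannot be removed.

**The threshold.** For $b\leqslant2$, averaging is minimax optimal on $\mathcal P_{r,b}$ for every $r\in[1/2,1]$. For $r=1/2$ and $b>2$, its best exponent is $2/3$, however fast the eigenvalues decay.

## 5 Conclusion

For linear prediction under (H1, H2, H3), constant-step averaged SGD has a sharp non-asymptotic description that needs no strong convexity. Table 1 summarizes the resulting rates. Three questions remain open here: a version of Theorem 1 for decreasing steps, the case where $f$ has no minimizer, and whether other averaging weights or step schedules avoid the threshold.

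| | Bounds of [1] | Averaged SGD, exact (this paper) | Lower bound, any estimator |
|---|---|---|---|
| $r\geqslant1-1/b$ | $1/2$ | $2rb/(2rb+1)$ | $2rb/(2rb+1)$ |
| $r<1-1/b$ | $1/2$ | $2r/(1+r)$ | $2rb/(2rb+1)$ |

Table 1: Exponents $\beta$ of the worst-case excess risk $n^{-\beta}$ on $\mathcal P_{r,b}$. The first column holds up to a logarithm.

## A Proof of Theorem 1 and Corollary 1

In this appendix, $K$ changes from line to line and is polynomial in $(1/c,M,\sigma,\rho)$. We use co-coercivity: if $0\preccurlyeq F''\preccurlyeq I$, then $\|F'(s)-F'(t)\|^2\leqslant\langle F'(s)-F'(t),s-t\rangle$.

### A.1 The two comparison processes

Let $v_k=u_k-\theta^*$ and $\delta_k=\|v_k\|^2$. For $\|v\|\leqslant\rho$, (H1) and (H3) give $cT\preccurlyeq f''(\theta^*+v)\preccurlyeq T$. Hence

$$\tfrac c2\|v\|_T^2\leqslant f(\theta^*+v)-f(\theta^*)\leqslant\tfrac12\|v\|_T^2.\tag{7}$$

By co-coercivity and induction,

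$$\delta_k\leqslant\delta_{k-1}-c\gamma\|v_{k-1}\|_T^2,\qquad\text{so that}\qquad\delta_k\leqslant\rho^2e^{-c\gamma\mu k}.\tag{8}$$

Next, fix an operator $X$ with $\|X\|_{\rm HS}\leqslant1$. Then $X\zeta_k$ is a sum of independent centered vectors $Z_i=-\gamma XP^i\xi_{k-i}$, $0\leqslant i<k$. We have $\|XP^iX_{k-i}^*\|_{\rm HS}\leqslant1$, and

$$\sum_i\mathbb E\|XP^iX_{k-i}^*\|_{\rm HS}^2=\sum_i\operatorname{tr}(XP^iTP^iX^*)\leqslant\frac1c\sum_i\operatorname{tr}(XHP^{2i}X^*)\leqslant\frac1{c\gamma}.$$

By (H2), $\sum_i\mathbb E|Z_i|^q\leqslant\sigma^q\gamma^{q-1}/c$ for $q=2$ and $q=20$. Rosenthal's inequality in Hilbert spaces [19] bounds $\mathbb E|\sum Z_i|^{20}$ by a numerical constant times $(\sum\mathbb E|Z_i|^2)^{10}+\sum\mathbb E|Z_i|^{20}$. Therefore

$$\|X\zeta_k\|_{L^{20}}\leqslant K\sqrt\gamma\qquad\text{for every fixed }X\text{ and every }k.\tag{9}$$

### A.2 One step

Let $D_k=\theta_k-u_k-\zeta_k$. Thus $D_0=0$, and each $D_k$ has 20 finite moments because the gradients are Lipschitz. Fix $k$, and write $X=X_k$, $D=D_{k-1}$, and $\mathbb E_k$ for the expectation over $(X_k,y_k)$ alone. Set

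$$\psi(t)=\ell'(y_k,X\theta^*+t),\qquad a=Xv_{k-1},\qquad z=X\zeta_{k-1},\qquad d=XD.$$

Let $\hat z$ be the projection of $z$ on the unit ball. Then $|z-\hat z|\leqslant|z|^2/4$ and $|z-\hat z|+|\hat z|=|z|$. We have $D_k=D-\gamma G$, where

$$G=X^*[\psi(a+z+d)-\psi(0)]-f'(u_{k-1})-H\zeta_{k-1},$$

with $f'(u_{k-1})=\mathbb E_kX^*[\psi(a)-\psi(0)]$ and $H\zeta_{k-1}=\mathbb E_kX^*\psi'(0)z$.

*Monotone part.* Define

$$p=\psi(a+\hat z+d)-\psi(a+\hat z),\qquad\mathcal E=\mathbb E_k\langle p,d\rangle,\qquad\omega=(1+\|D\|^2)^{1/2}.$$

Then $|p|\leqslant|d|\leqslant\omega$, and co-coercivity gives $\mathbb E_k|p|^2\leqslant\mathcal E$. Since $|a+\hat z|\leqslant\rho+1$, (H3) applies on the part of the segment from $a+\hat z$ to $a+\hat z+d$ that lies within distance one of its start. Hence

$$\mathcal E\geqslant c\,\mathbb E_k\min\{|d|^2,|d|\}\geqslant c\|D\|_T^2/\omega.\tag{10}$$

*Defect.* We have $\mathbb E_kG=\mathbb E_kX^*(p+e)$, where

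$$e=[\psi(a+z+d)-\psi(a+\hat z+d)]+[\psi(a+\hat z)-\psi(a)-\psi'(0)\hat z]-\psi'(0)(z-\hat z).$$

By (H1), $|e|\leqslant2|z-\hat z|+M|\hat z|(|a|+|\hat z|)\leqslant K(|a||z|+|z|^2)$. With $\chi^2=\mathbb E_k|e|^2$, the Cauchy-Schwarz inequality gives

$$\langle D,\mathbb E_kG\rangle\geqslant\mathcal E-\chi\|D\|_T.$$

Also, $Q=G-X^*p$ satisfies $\|Q\|\leqslant|a|+|z|+\mathbb E_k(|a|+|z|)$.

Let $q\in\{3,4,5\}$, $Y=\chi^2+\gamma\mathbb E_k\|Q\|^2$ and $\varepsilon_k=\gamma^2+\gamma\|v_{k-1}\|_T^2$. The operator $X_k$ is independent of $\zeta_{k-1}$, and $|a|\leqslant\rho$. Minkowski's inequality and Eq. (9), which applies since $4q\leqslant20$, give

$$\|Y\|_{L^q}\leqslant K\varepsilon_k,\qquad\gamma\,\mathbb E\|Q\|^q\leqslant K\varepsilon_k.\tag{11}$$

*Lyapunov function.* Let $\Phi_q(D)=\omega^q-1$. Its gradient is $q\omega^{q-2}D$, and its Hessian has norm at most $q(q-1)\omega^{q-2}$. We use Taylor's formula together with $\|G\|\leqslant|p|+\|Q\|$ and $|p|^q\leqslant\omega^{q-2}|p|^2$. For a numerical constant $K_0\geqslant2$, this gives

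$$\Phi_q(D_k)\leqslant\Phi_q(D)-q\gamma\omega^{q-2}\langle D,G\rangle+K_0\gamma^2\big[\omega^{q-2}(|p|^2+\|Q\|^2)+\|Q\|^q\big].$$

Set $\gamma_0=1/K_0$ and take $\mathbb E_k$. By Eq. (10), the terms in $\mathcal E$ total at most

$$-(q-1)\gamma\omega^{q-2}\mathcal E\leqslant-2c\gamma\omega^{q-3}\|D\|_T^2.$$

By Young's inequality,

$$q\omega^{q-2}\chi\|D\|_T\leqslant c\,\omega^{q-3}\|D\|_T^2+\frac{q^2}{4c}\omega^{q-1}\chi^2.$$

It follows that

$$\mathbb E_k\Phi_q(D_k)\leqslant\Phi_q(D)-c\gamma\omega^{q-3}\|D\|_T^2+K\gamma\omega^{q-1}Y+K\gamma^2\mathbb E_k\|Q\|^q.$$

Write $\omega_k=(1+\|D_k\|^2)^{1/2}$. Hölder's inequality and Eq. (11) now yield

$$\mathbb E\Phi_q(D_k)\leqslant\mathbb E\Phi_q(D_{k-1})-c\gamma\,\mathbb E\big[\omega_{k-1}^{q-3}\|D_{k-1}\|_T^2\big]+K\gamma\varepsilon_k\big(\mathbb E\omega_{k-1}^q\big)^{1-1/q}.\tag{12}$$

### A.3 Summation

By Eq. (8), $\sum_{k=i+1}^n\gamma\varepsilon_k\leqslant\gamma^3n+\gamma\delta_i/c$. This is at most $K$, because $\gamma^3n\leqslant1$. Summing Eq. (12) shows that $\Omega=\max_{k\leqslant n}\mathbb E\omega_k^q$ satisfies $\Omega\leqslant1+K\Omega^{1-1/q}$. Thus $\Omega\leqslant(1+K)^q$. Summing again, for $0\leqslant i\leqslant k\leqslant n$,

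$$\mathbb E\Phi_q(D_k)+c\gamma\sum_{l=i}^{k-1}\mathbb E\big[\omega_l^{q-3}\|D_l\|_T^2\big]\leqslant\mathbb E\Phi_q(D_i)+K\big(\gamma^3n+\gamma e^{-c\gamma\mu i}\big).\tag{13}$$

When $\mu=0$, taking $q=3$, $i=0$ and $k=n$ already proves Eq. (3). In general, we claim that for $j=0,1,2$ and $k\leqslant n$,

$$\mathbb E\Phi_{5-j}(D_k)\leqslant K\big(\gamma^3n+\gamma(1+\gamma\mu k)^{-j}\big).\tag{14}$$

If $j=0$ or $\gamma\mu k\leqslant1$, this is Eq. (13) with $i=0$. Otherwise $k\geqslant2$, and we argue by induction on $j$, with $q=5-j$. We have

$$\omega_l^{q-2}\|D_l\|_T^2\geqslant\mu\,\omega_l^{q-2}(\omega_l^2-1)\geqslant\frac{2\mu}q\Phi_q(D_l).$$

Apply Eq. (13) with exponent $q+1$ between $\lfloor k/2\rfloor$ and $k$. By the induction hypothesis, some $l\in[\lfloor k/2\rfloor,k)$ satisfies

$$\mathbb E\Phi_q(D_l)\leqslant\frac K{\gamma\mu k}\big(\gamma^3n+\gamma(1+\gamma\mu k)^{-(j-1)}\big).$$

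Eq. (13) with exponent $q$ between $l$ and $k$ then gives Eq. (14).

Finally, take $q=3$, $i=m$ and $k=n$ in Eq. (13), use Eq. (14) with $j=2$, and divide by $c\gamma N$. This proves Eq. (3).

### A.4 Excess risk and variance

For an independent pair $(X,y)$, let

$$\varphi(t)=\ell(y,X\theta^*+t)-\ell(y,X\theta^*)-\langle\ell'(y,X\theta^*),t\rangle.$$

Since $f'(\theta^*)=0$, we have $f(\theta)-f(\theta^*)=\mathbb E\varphi(X(\theta-\theta^*))$. As $\varphi\geqslant0$ and $\varphi''\preccurlyeq I$, we have $|\varphi'|^2\leqslant2\varphi$, so $\sqrt\varphi$ is $1$-Lipschitz. By Minkowski's inequality and Eq. (3),

$$\Big|\big(\mathbb Ef(\bar\theta)-f(\theta^*)\big)^{1/2}-\big(\mathbb Ef(\bar u+\bar\zeta)-f(\theta^*)\big)^{1/2}\Big|\leqslant\big(\mathbb E\|\bar D\|_T^2\big)^{1/2}\leqslant K\Delta.$$

Now put $a=X\bar v$ and $z=X\bar\zeta$. By (H1),

$$\big|\varphi(a+z)-\varphi(a)-\langle\varphi'(a),z\rangle-\tfrac12\langle z,\varphi''(0)z\rangle\big|\leqslant M(|a||z|^2+|z|^3).$$

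Given $(X,y)$, the vector $z$ is centered. By Eq. (9), it also satisfies $\|z\|_{L^4}^2\leqslant K\gamma$, hence $\mathbb E|z|^3\leqslant K\gamma\|z\|_{L^2}$. Taking expectations and using Eq. (7) and $cT\preccurlyeq H$,

$$\big|\mathbb Ef(\bar u+\bar\zeta)-f(\theta^*)-(B+V/2)\big|\leqslant K\gamma\Big(\|\bar v\|_T+\big(\mathbb E\|\bar\zeta\|_T^2\big)^{1/2}\Big)\leqslant K\gamma(B+V/2)^{1/2}.$$

The square roots of $\mathbb Ef(\bar u+\bar\zeta)-f(\theta^*)$ and $B+V/2$ therefore differ by at most $K\gamma$. This proves Eq. (4).

For the variance, $\bar\zeta=-N^{-1}\sum_jW_j\xi_j$. On an eigenspace of $H$ with eigenvalue $h>0$,

$$0\leqslant hW_j\leqslant\min\{1,\gamma nh\},\qquad\sum_jhW_j\leqslant N\min\{1,\gamma nh\}.\tag{15}$$

Thus $\sum_jhW_j^2\leqslant Nh^{-1}\min\{1,\gamma nh\}^2$, which is Eq. (5). ∎

### A.5 Proof of Corollary 1

(a) Eq. (15) gives $\mathbb E\|\bar\zeta\|^2\leqslant\operatorname{tr}(H^{-1}\Sigma H^{-1})/N$, and $N^{-1/2}=n^{-1/2}+O(n^{-2/3})$. By Eq. (8), $\|\bar v\|\leqslant\rho e^{-c\gamma\mu m/2}$, where $\gamma m\geqslant\gamma_0n^{1/6}$. By Eq. (3), $\mathbb E\|\bar D\|^2\leqslant K^2\Delta^2/\mu$, and $\Delta=O(n^{-2/3})$. The triangle inequality concludes.

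(b) Here $\Delta=O(n^{-1/2})$, while

$$nV=\frac1n\sum_{i=1}^{n-1}\operatorname{tr}\big[\Sigma H^{-1}(I-P^i)^2\big].$$

Since $\gamma n\to\infty$, Fatou's lemma gives $nV\to\infty$. Hence $\Delta=o(\sqrt V)$, and Eq. (4) concludes. ∎

## B Proof of Theorem 2

Constants may now also depend on $r,b,A$. With $\lambda=1/(\gamma n)$, Eq. (5) and $\Sigma\preccurlyeq\sigma^2H/c$ give

$$V\leqslant\frac Kn\sum_i\min\{1,Ai^{-b}/\lambda\}\leqslant\frac Kn(\gamma n)^{1/b}.$$

The term $1/n$ in $\Delta^2$ is dominated by the right-hand side of Eq. (6). It therefore suffices to prove $B\leqslant K(\gamma n)^{-2r}$. The stated rate then follows by substituting $\alpha$, which is at least $1/3$.

**Step 1: an integral inequality.** By (H1), for all $v,v'\in\mathcal H$,

$$|\langle f'(\theta^*+v)-Hv,v'\rangle|\leqslant M\,\mathbb E\big[|Xv|^2|Xv'|\big]\leqslant Mc^{-1/2}\|v\|\,\|v\|_T\|v'\|_H.$$

By the Riesz representation theorem, $f'(u_j)=Hv_j+H^{1/2}g_j$ with $\|g_j\|\leqslant K\|v_j\|\|v_j\|_T$. Consequently,

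$$v_k=P^kv_0-\gamma\sum_{j<k}P^{k-1-j}H^{1/2}g_j.\tag{16}$$

The sequence $f(u_j)$ is nonincreasing, so Eq. (7) gives $c\|v_j\|_T^2\leqslant\|v_i\|_T^2$ for $i\leqslant j$. Summing over $\lfloor j/2\rfloor\leqslant i\leqslant j$ and using Eq. (8),

$$\|g_j\|\leqslant K\|v_j\|\,\big(\delta_{\lfloor j/2\rfloor}-\delta_{j+1}\big)^{1/2}\,(\gamma(j+1))^{-1/2}.\tag{17}$$

Let $s=\min\{r-1/2,1/3\}$ and $p_{kj}=((k-j)(j+1))^{-1/2}$. Spectral calculus gives $\|H^{1/2}P^i\|\leqslant(\gamma(i+1))^{-1/2}$ and $\|P^kv_0\|\leqslant K(1+\gamma k)^{-s}$. Therefore

$$\|v_k\|\leqslant K(1+\gamma k)^{-s}+K\sum_{j<k}p_{kj}\|v_j\|\big(\delta_{\lfloor j/2\rfloor}-\delta_{j+1}\big)^{1/2}.\tag{18}$$

Comparison with integrals gives, for $i\leqslant k/2$,

$$\sum_{j<k}p_{kj}\leqslant K,\qquad\sum_{j<i}p_{kj}\leqslant K\sqrt{i/k},\qquad\sum_{j<k}p_{kj}(1+\gamma j)^{-s}\leqslant K(1+\gamma k)^{-s}.\tag{19}$$

The last bound uses $(1+\gamma k)/(1+\gamma j)\leqslant2k/(j+1)$ and $s\leqslant1/3$.

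**Step 2: $\|v_k\|\leqslant K(1+\gamma k)^{-s}$.** For $s=0$, this follows from Eq. (8). Let $s>0$. Fix an integer $\Lambda\geqslant4$, and set $k_l=\lceil1/\gamma\rceil\Lambda^l$.

The sequence $\delta_k$ is nonincreasing and bounded by $\rho^2$. Hence some $l\in\{1,\dots,\Lambda\}$ satisfies $\delta_{k_{l-1}}-\delta_{k_l}\leqslant\rho^2/\Lambda$. Apply Eq. (18) at $k=k_l$, and split the sum at $i=2k_{l-1}$. The first two bounds of Eq. (19) give

$$\|v_{k_l}\|\leqslant K(\Lambda^{-s}+\Lambda^{-1/2}),$$

with $K$ independent of $\Lambda$. Given $\eta>0$, we can thus choose $\Lambda$, independently of $\gamma$, so that $\|v_k\|\leqslant\eta$ for all $k\geqslant k_\Lambda$. Note that $\gamma k_\Lambda\leqslant2\Lambda^\Lambda$.

Let $U_k=\max_{j\leqslant k}(1+\gamma j)^s\|v_j\|$, and consider the factor multiplying $p_{kj}$ in Eq. (18).

- For $j<2k_\Lambda$, it is at most $\rho^2\leqslant K_\eta(1+\gamma j)^{-s}$.
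- For $j\geqslant2k_\Lambda$, it is at most $\eta U_k(1+\gamma j)^{-s}$.

The last bound of Eq. (19) gives $U_k\leqslant K_\eta'+K_1\eta U_k$, with $K_1$ independent of $\eta$. Choosing $\eta=1/(2K_1)$ proves the claim.

**Step 3: averaging.** By Eq. (17) and Step 2, $\|g_j\|\leqslant K(\gamma(j+1))^{-1/2}(1+\gamma j)^{-2s}$. Averaging Eq. (16) and using $\|HW_j\|\leqslant1$,

$$\|\bar v\|_H\leqslant\rho\sup_{h>0}h^r\min\{1,(\gamma Nh)^{-1}\}+\frac1N\sum_{j<n}\|g_j\|.$$

The first term is at most $\rho(\gamma N)^{-r}$. If $r<1$, then $2s\geqslant r-1/2$ gives $\|g_j\|\leqslant K(\gamma(j+1))^{-r}$. If $r=1$, then $2s=2/3$ gives $\sum_j\|g_j\|\leqslant K/\gamma$. In both cases, $\|\bar v\|_H\leqslant K(\gamma n)^{-r}$. Eq. (7) then yields $B\leqslant K(\gamma n)^{-2r}$. ∎

## C Proof of Theorem 3

Here $\kappa>0$ denotes a constant that may change from line to line.

**Part (a).** Let $d=\lfloor n^{1/(2rb+1)}\rfloor$, $\pi=d^{-b}$ and $\tau^2=1/(6n\pi)$. Let $x$ equal each of the first $d$ basis vectors with probability $\pi$, and zero otherwise. Take $\theta_0=0$, $\theta^*\in\{\pm\tau\}^d$, and $y$ Bernoulli with mean $S(\langle x,\theta^*\rangle)$.

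On these coordinates, $H=\pi S'(\tau)I$, with $\tau\leqslant1$ and $S'(\tau)\geqslant1/6$. Hence

$$\|\theta^*\|^2\leqslant\|w\|^2\leqslant6d\tau^2\pi^{1-2r}=d^{1+2rb}/n\leqslant1,$$

so these problems belong to $\mathcal P_{r,b}$.

Flipping one sign of $\theta^*$ changes the law of the sample by a Kullback-Leibler divergence of at most $n\pi\tau^2/2=1/12$. By Assouad's lemma [20], every estimator then misses a fixed positive fraction of the signs in expectation, for some $\theta^*$. The excess risk is a sum over coordinates, and each wrong sign costs at least $\kappa\pi\tau^2$. The risk is therefore at least $\kappa d/n\geqslant\kappa n^{-2rb/(2rb+1)}$.

**Part (b).** Let $\Gamma_k=\sum_{j\leqslant k}\gamma_j$ and $\Gamma=\Gamma_{n-1}$.

*First problem.* Take $h=1/(1+\Gamma)$, $x=\sqrt h$ and $y=1/2$. Then $\theta^*=0$ and $H=h/4$. Start from $\theta_0=(h/4)^{r-1/2}$. Since $0\leqslant S'\leqslant1/4$, we have

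$$(1-\gamma_kh/4)\,\theta_{k-1}\leqslant\theta_k\leqslant\theta_{k-1}.$$

All iterates thus lie in $[3\theta_0/4,\theta_0]$. The excess risk is at least

$$\kappa h\theta_0^2\geqslant\kappa(1+\Gamma)^{-2r}.\tag{20}$$

*Second problem.* Take $x=1$, $y$ uniform on $\{1/5,2/5\}$, and $\theta_0=\theta^*=S^{-1}(3/10)$, which lies in $[-1,0]$. Each update map is increasing and preserves the interval $[S^{-1}(1/5),S^{-1}(2/5)]$. On this interval, both $S'$ and $S''$ are bounded below by a positive constant.

Write $\eta_k=\theta_k-\theta^*$ and $h=S'(\theta^*)$. Then

$$\mathbb E\eta_k^2\geqslant(1-\gamma_k/2)\,\mathbb E\eta_{k-1}^2+\gamma_k^2/100,$$

$$-\mathbb E\eta_k\geqslant(1-\gamma_kh)(-\mathbb E\eta_{k-1})+\kappa\gamma_k\,\mathbb E\eta_{k-1}^2.$$

Since the steps are nonincreasing, the first inequality gives

$$\mathbb E\eta_k^2\geqslant\gamma_k(1-e^{-\Gamma_k/2})/50.$$

The second inequality shows that $-\mathbb E\eta_k\geqslant0$ for all $k$.

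Suppose that $\Gamma_k\geqslant4$, and let $j_0$ be the first index with $\Gamma_{j_0}\geqslant1$. Then $\Gamma_k-\Gamma_{j_0}\geqslant2$, and $\mathbb E\eta_{j-1}^2\geqslant\kappa\gamma_k$ for $j_0<j\leqslant k$. Unrolling the second inequality gives

$$-\mathbb E\eta_k\geqslant\kappa\gamma_k\sum_{j=j_0+1}^k\gamma_j\prod_{i=j+1}^k(1-\gamma_ih)\geqslant\kappa\gamma_k\frac{1-e^{-2h}}h.$$

Summing over $k$ yields $|\mathbb E\bar\theta-\theta^*|\geqslant\kappa(\Gamma-4)_+/n$. As $f$ is strongly convex on the invariant interval, the expected excess risk is at least

$$\kappa(\Gamma-4)_+^2/n^2.\tag{21}$$

If $\Gamma\leqslant8n^{1/(1+r)}$, use Eq. (20). Otherwise, use Eq. (21). In both cases the risk is at least $\kappa n^{-2r/(1+r)}$. ∎

## References

[1] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *NIPS*, 2011.

[2] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4):838–855, 1992.

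[3] D. Ruppert. Efficient estimations from a slowly convergent Robbins-Monro process. Technical Report 781, Cornell University, 1988.

[4] S. Gadat and F. Panloup. Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity. arXiv:1709.03342.

[5] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In *COLT*, 2022.

[6] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson-Romberg extrapolation. arXiv:2410.05106.

[7] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

[8] Q. Chen, S. Ding, and C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.

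[9] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NIPS*, 2013.

[10] A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 44(4):1363–1399, 2016.

[11] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 15:595–627, 2014.

[12] U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *COLT*, 2019.

[13] Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. In *NIPS*, 2017.

[14] J. Bai et al. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. Preprint, 2025.

[15] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48(3):1348–1382, 2020.

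[16] D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

[17] E. Hazan, T. Koren, and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. In *COLT*, 2014.

[18] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
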